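# THREE EXTRA CHANNELS CAN RESTORE LOSSLESS FUSION OF FRÉCHET MEANS, AND TWO CANNOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a curved manifold, a hierarchy of Fréchet means generally differs from the single mean with path-product weights. Each node of such a hierarchy passes on only a point. We ask whether the fusion identity can be restored by letting nodes pass on a few more real numbers. The *fusion width* of a region is the smallest state dimension for which some continuous merge rule makes every tree return the exact mean of its leaves. We show that it equals the rank of the centered squared-distance kernel. Flat regions of dimension $n$ have width $n$, and widths $n+1$ and $n+2$ never occur. Finite width does not force flatness, however. On $\mathbb R^3\setminus\{0\}$ with the metric $4|x|^2|dx|^2$, the intrinsic mean of nearby points is a rescaled leading eigenvector of their second-moment matrix, and the width is six. Up to a Euclidean factor, this is the only local geometry of width $n+3$. It belongs to an infinite family: a three-dimensional cone has finite width exactly when its cross-section is locally a round sphere of integer radius. In the other direction, no finite width suffices on a curved surface, on a nonflat homogeneous space, or on a nonflat complete analytic manifold of finite volume.

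## 1 INTRODUCTION

Networks for manifold-valued data use the weighted Fréchet mean in place of a linear average (Chakraborty et al., 2022; Lou et al., 2020). Linear averages can be computed in any grouping, so a tree of them fuses into one layer. Anonymous (2026, Theorem 4.2) proves that Fréchet means obey this rule for all trees only on flat regions.

That theorem concerns nodes whose entire output is a point of the manifold. Many statistics that cannot be merged in this way become mergeable with a slightly larger state. Two variances do not determine the pooled variance, for example, but they do once the two means are attached. This suggests the following question:

> *On which curved manifolds can finitely many extra channels make every aggregation tree return the single Fréchet mean of its leaves, and how many channels are needed?*

The number of channels must not depend on the size of the tree. A positive answer allows a pooling hierarchy to be regrouped, distributed, or fused without changing its output.

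One might expect flatness to be necessary again. It is not. Our central example is

$$\mathbb R^n\setminus\{0\},\qquad g=4|x|^2|dx|^2,\qquad d(x,y)=|x-y|\,|x+y|\ \text{ for nearby }x,y. \tag{1}$$

For $n\ge3$ this metric is curved at every point. Yet the mean objective depends on the data, up to an additive constant, only through $\sum_iw_ix_ix_i^\top$.

This paper proves the following.

- **A formula for the number of channels.** The least state dimension is the rank of a distance kernel. It is attained by a linear merge rule.
- **Curved geometries with lossless fusion.** There are infinitely many in each dimension $n\ge3$.
- **A sharp threshold with a unique extremal geometry.** A curved region needs at least three extra channels. Three suffice only for the three-dimensional case of (1), times a Euclidean factor.
- **Classifications for surfaces and three-dimensional cones.** A surface of finite width is flat. For cones, finite width is an integrality condition.
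- **An obstruction on the standard model spaces.** Spheres, hyperbolic spaces, affine-invariant SPD matrices, and all other nonflat homogeneous spaces have infinite width on every ball. So does Bures–Wasserstein geometry.

Curvature therefore forces a larger state, but the curvature at a point does not decide whether a finite state exists.

**Related work.** The closest result is the flatness criterion of Anonymous (2026), which treats geodesic merging with no extra channels. Local uniqueness of means is due to Karcher (1977) and Afsari (2011). Pennec (2019) approximates the mean by finitely many tangent moments, and Shi et al. (2025) use distances to finitely many reference points as Euclidean features for clustering. We ask when a finite summary can be exact.

The question parallels those about sufficient statistics (Koopman, 1936), mergeable summaries (Agarwal et al., 2013), and the latent dimension of sum-pooling networks (Zaheer et al., 2017; Wagstaff et al., 2019). The last of these also uses continuity to bound the size of a summary. The centered distance kernel comes from Schoenberg (1935), and its indefinite factorization is used by Goldfarb (1984). Leading eigenvectors are familiar as *extrinsic* means on projective spaces (Bhattacharya & Patrangenaru, 2003), whereas the mean in (1) is intrinsic. Our proofs borrow the rank criterion for rational functions (Löwner, 1934; Antoulas & Anderson, 1986), Jacobi curves (Agrachev & Zelenko, 2002), and the splitting tensor of relative nullity (Dajczer & Tojeiro, 2019). We know of no earlier treatment of which Riemannian metrics have a squared distance of finite rank.

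Table 1: Fusion width of small balls in dimension $n$.

| Geometry | Width |
|---|---|
| Flat | $n$ |
| Any curved geometry | at least $n+3$ |
| Metric (1), $n\ge3$ | $n(n+1)/2$ |
| Cone over a sphere of integer radius $k$ | at most $\binom{n+k-1}{k}$ |
| Cone over a sphere of non-integer radius, $n\ge3$ | $\infty$ |
| Curved surface | $\infty$ |
| Nonflat homogeneous space | $\infty$ |

## 2 Fréchet aggregation with extra channels

### 2.1 Means and Karcher fields

Let $(\mathcal M,g)$ be a smooth connected Riemannian manifold of dimension $n\ge2$, not necessarily complete. For a point $x$, write $\Lambda_x(z)=\operatorname{Log}_zx$. This vector field is the gradient of $-\frac12d(\cdot,x)^2$.

Following Anonymous (2026), we work in a *local mean domain* $U$. This is a relatively compact, strongly convex normal ball, with $d^2$ smooth on $U\times U$, that has the following property. For all finite inputs $x_i\in U$ and convex weights $w_i$, the field $\sum_iw_i\Lambda_{x_i}$ has exactly one zero in $U$, and this zero minimizes $\sum_iw_id(\cdot,x_i)^2$ there. The zero is the mean $\mathcal B_w(x)$. All sufficiently small balls qualify.

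In a binary tree $\mathcal T$, each internal node gives its children weights $1-t$ and $t$, with $0<t<1$. Multiplying weights along paths gives the effective input weights $\omega^{\mathcal T}$.

### 2.2 What counts as a lossless lift?

**Definition 2.1 (Fusion width).** An *$N$-channel lift* on $U$ consists of a set $\mathcal Z\subset\mathbb R^N$, an encoder $\iota:U\to\mathcal Z$, a decoder $\pi:\mathcal Z\to U$, and a continuous merge map

$$\mathcal Z\times\mathcal Z\times(0,1)\to\mathcal Z,\qquad(a,b,t)\mapsto\mu_t(a,b).$$

A tree is evaluated by encoding its leaves and applying $\mu_t$ at each internal node. The lift is *lossless* if, for every finite binary tree and all inputs in $U$, the root state decodes to $\mathcal B_{\omega^{\mathcal T}}(x)$. The *fusion width* $W(U)$ is the least $N$ that admits a lossless lift, or $\infty$ if there is none.

No regularity is required of the encoder or decoder. Continuity of the merge map prevents many numbers from being packed into the digits of one. We say that $\mathcal M$ has *finite width at $p$* if $W(U)<\infty$ for some local mean domain containing $p$.

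An ordinary binary Fréchet-mean network is the $n$-channel lift with $\mathcal Z=U$ and geodesic interpolation as its merge map. A lossless lift need not reproduce that network's output. It removes the dependence on grouping and always returns the fused mean.

## 3 Three extra channels separate flat from curved geometry

Fix $o\in U$ and define

$$G(x,y)=\tfrac12\big(d(x,o)^2+d(y,o)^2-d(x,y)^2\big). \tag{2}$$

The rank of a kernel is the dimension of the span of its slices $G(\cdot,y)$.

**Theorem 3.1 (Width equals rank).** *For every local mean domain, $W(U)=\operatorname{rank}G$. If this number $N$ is finite, it is attained by a lift with $\mu_t(a,b)=(1-t)a+tb$. In that case there are a nondegenerate symmetric bilinear form $[\cdot,\cdot]$ on $\mathbb R^N$ and a smooth map $\Phi:U\to\mathbb R^N$, whose image lies in no affine hyperplane, such that*

$$d(x,y)^2=[\Phi x-\Phi y,\Phi x-\Phi y]\qquad(x,y\in U). \tag{3}$$

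The lower bound rests on one observation. By merging a state with one more suitably chosen input, we can test the Karcher field of the summarized data at any point of $U$. The state must therefore determine the whole field. Appendix A gives the proof.

Curved examples are possible because the form in (3) may be indefinite. The *cone* over a Riemannian manifold $\Sigma$ is $(0,\infty)\times\Sigma$ with the metric $dr^2+r^2g_\Sigma$. Let $\mathcal C_k^n$ be the cone over the round $(n-1)$-sphere of radius $k$. Setting $r=|x|^k$ identifies it with $\mathbb R^n\setminus\{0\}$ carrying the metric $k^2|x|^{2k-2}|dx|^2$. Planes tangent to the spheres have sectional curvature $(k^{-2}-1)/r^2$.

**Theorem 3.2 (Lossless fusion on curved manifolds).** *Let $n\ge3$ and let $k\ge2$ be an integer. Then $\mathcal C_k^n$ is curved at every point, and every sufficiently small ball $U$ in it satisfies*

$$W(U)\le\binom{n+k-1}{k}.$$

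*For $k=2$, equality holds, and a lossless lift is*

$$\iota(x)=xx^\top,\qquad \mu_t(S,S')=(1-t)S+tS',\qquad \pi(S)=\sqrt{2\lambda_1-\operatorname{tr}S}\;u_1. \tag{4}$$

*Here $\lambda_1$ is the largest eigenvalue of $S$, and $u_1$ is its unit eigenvector, with the sign that puts $\pi(S)$ in $U$.*

**Interpretation.** An ordinary Fréchet-mean network on $\mathcal C_2^n$ averages second moments and then replaces the result $S$ by the rank-one matrix $\iota(\pi(S))$ at every node. Its whole fusion error comes from these replacements. Decoding only at the root removes the error.

For $n=3$, the state in (4) has six entries. This overhead is the smallest possible, and it determines the geometry.

**Theorem 3.3 (Sharp threshold and uniqueness).** *If $U$ is flat, then $W(U)=n$. Otherwise $W(U)\ge n+3$. If $W(U)=n+3$, then $n\ge3$ and $U$ is locally isometric to $\mathcal C_2^3\times\mathbb R^{n-3}$. Conversely, all sufficiently small balls in that product have width $n+3$.*

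Equation (3) forces the second fundamental form of $\Phi$ to send every tangent vector to a null vector. In codimension at most two, these null vectors lie on one line, and the Gauss equation gives zero curvature. Codimension three is the first in which they can sweep out a conic. Theorem 3.2 is proved in Appendix B and Theorem 3.3 in Appendix D.

## 4 From a few channels to arbitrarily many

### 4.1 Surfaces and an integrality condition

**Theorem 4.1 (Surfaces and three-dimensional cones).** *Let $\Sigma$ be a smooth Riemannian surface and let $p\in\Sigma$.*

*(a) $\Sigma$ has finite width at $p$ if and only if it is flat near $p$.*

*(b) The cone over $\Sigma$ has finite width at $(r,p)$ if and only if the Gauss curvature of $\Sigma$ near $p$ is the constant $1/k^2$, for some positive integer $k$.*

In case (a), finite rank makes arclength a rational function of the ratio of two Jacobi fields. Along one geodesic this does not force flatness. The proof, in Appendix C, follows the complex critical values of that rational function as the geodesic varies, and shows that none can be finite.

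**Corollary 4.2 (Local consequences).**

*(a) The width is infinite at any point where a totally geodesic surface has nonzero curvature.*

*(b) For $n\ge3$, a metric $dr^2+f(r)^2g_{\mathbb S^{n-1}}$ has finite width at a point if and only if $|f'|$ is a constant positive integer near that point.*

*(c) The Bures–Wasserstein metric on positive definite matrices of size at least two has infinite width everywhere.*

### 4.2 Complete manifolds

A smooth manifold can be flat in one region and curved in another. To draw global conclusions from a single ball, we assume analyticity.

**Theorem 4.3 (Global constraints).** *Let $\mathcal M$ be complete and real-analytic, with finite width at some point. Then $\mathcal M$ has no conjugate points, and every unit-speed geodesic $\gamma$ satisfies*

$$\operatorname{Ric}(\dot\gamma(t),\dot\gamma(t))=\mathcal O(t^{-2})\qquad(t\to\infty).$$

*The implied constant may depend on $\gamma$.*

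**Theorem 4.4 (No finite repair on the standard spaces).** *A nonflat manifold has infinite width at every point in each of the following cases:*

*(a) it is homogeneous;*

*(b) it is complete and analytic, and it has finite volume, or is Einstein, or has nonnegative Ricci curvature.*

Case (a) includes all nonflat symmetric spaces, Stiefel manifolds, and Lie groups with left-invariant metrics. Both theorems are proved in Appendix E.

### 4.3 What the classification does not cover

The cones $\mathcal C_k^n$ are not the only source of examples. Let $\delta$ be the Fubini–Study distance on $\mathbb{CP}^m$, so that $\cos2\delta=2|\langle x,y\rangle|^2-1$ for unit representatives. For each positive integer $k$, the kernel $\cos2k\delta$ is a polynomial in $\cos2\delta$ and has finite rank. By Equation (6) below, the cone over $(\mathbb{CP}^m,2k\delta)$ has finite width. We do not classify all metrics of finite width in dimension three or more.

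## 5 Discussion, Limitations, and Conclusion

**Practical reading.** On the usual curved feature spaces, widening the messages cannot make hierarchical Fréchet pooling exact for all trees, even with a learned nonlinear merge rule. When the geometry is a design choice, there is an alternative. The metric (1) has negatively curved planes at every point, and its local intrinsic mean costs one matrix average and one eigenvector computation.

**Limitations.** The results concern exact means in a local mean domain, with one state dimension serving trees of every size. They give no lower bound on the error of approximate schemes, and we report no experiments. All our curved examples are incomplete, since the vertex of a cone lies at finite distance. Whether a complete nonflat analytic manifold can have finite width remains open outside the cases settled above.

**Conclusion.** The flatness criterion for fusion survives arbitrary continuous merge rules and up to two extra channels. It first fails at three extra channels, for one geometry up to a Euclidean factor. On surfaces and homogeneous spaces it survives any finite number.

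## A Width, rank, and indefinite embeddings

For a subset $A$ of a metric space, let $\operatorname{rk}A$ be the dimension, modulo constants, of the span of the functions

$$d(\cdot,y)^2-d(\cdot,y')^2\ \text{ on }A,\qquad y,y'\in A.$$

Since $G(o,y)=0$, this is the rank of (2) for any base point $o\in A$. It is monotone under inclusion and additive under Riemannian products. It is finite exactly when the kernel $d^2$ has finite rank. Taking gradients shows that $\operatorname{rk}U$ is the dimension of the affine span of $\{\Lambda_x:x\in U\}$.

*Proof of Theorem 3.1.* **Upper bound.** Suppose $N=\operatorname{rk}U<\infty$. Identify the affine span of the fields $\Lambda_x$ with $\mathbb R^N$, and let $\mathcal Z$ be their convex hull. Put $\iota(x)=\Lambda_x$, merge linearly, and let $\pi$ return the unique zero of a field. The root state is $\sum_i\omega_i^{\mathcal T}\Lambda_{x_i}$, so the lift is lossless.

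**Lower bound.** Take any lossless $N$-channel lift. Let $\Lambda_{x_0},\dots,\Lambda_{x_m}$ be affinely independent. For $w$ in the open $m$-simplex, merge the inputs in order, giving $x_j$ the weight $w_j/(w_0+\dots+w_j)$ when it enters. This tree has effective weights $w$, and its root state $s(w)$ is continuous in $w$.

Suppose $s(w)=s(w')$, and fix $z\in U$. For small $\theta>0$, the point

$$y=\operatorname{Exp}_z\Big(-\frac{\theta}{1-\theta}\sum_iw_i\Lambda_{x_i}(z)\Big)$$

lies in $U$, and $(1-\theta)\Lambda_y+\theta\sum_iw_i\Lambda_{x_i}$ vanishes at $z$. Hence $\mu_\theta(\iota(y),s(w))$ decodes to $z$. The same state arises from $w'$, so $(1-\theta)\Lambda_y+\theta\sum_iw_i'\Lambda_{x_i}$ also vanishes at $z$. As $z$ was arbitrary, $\sum_i(w_i-w_i')\Lambda_{x_i}=0$, and $w=w'$.

Thus $s$ is a continuous injection of an open $m$-simplex into $\mathbb R^N$. Invariance of domain gives $m\le N$. Therefore $\operatorname{rk}U\le N$.

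**Embedding.** Let the components of $\Phi$ be a basis of the span of the slices $G(\cdot,y)$. They are smooth and vanish at $o$, so $\Phi(U)$ lies in no affine hyperplane. Since $G$ is symmetric of rank $N$, we have $G(x,y)=\Phi(x)^\top J\Phi(y)$ with $J$ symmetric and invertible. Put $[a,b]=a^\top Jb$. Then (3) follows from $d(x,y)^2=G(x,x)+G(y,y)-2G(x,y)$. □

**Lemma A.1 (Null normal components).** *The map $\Phi$ is an isometric immersion, and*

$$[\Phi y-\Phi x,\ D\Phi_xw]=\langle\operatorname{Log}_xy,w\rangle\qquad(w\in T_x\mathcal M). \tag{5}$$

*Its second fundamental form satisfies $[\mathrm{II}(v,v),\mathrm{II}(v,v)]=0$ for every tangent vector $v$.*

*Proof.* Differentiating (3) in $x$ gives (5). Differentiating (5) in $y$ at $y=x$ shows that $\Phi$ is isometric. In particular, the form is nondegenerate on each tangent space and each normal space.

By (5), the tangential part of $\Phi y-\Phi x$ is $D\Phi_x\operatorname{Log}_xy$, whose square is $d(x,y)^2$. By (3), the normal part is therefore null. For $y=\operatorname{Exp}_x(tv)$, that part is $\frac12t^2\mathrm{II}(v,v)+\mathcal O(t^3)$. Divide its square by $t^4$ and let $t\to0$. □

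## B Cones with polynomial squared distance

Nearby points of the cone over $\Sigma$ satisfy the law of cosines (Burago et al., 2001, §3.6):

$$d\big((r,p),(r',p')\big)^2=r^2+r'^2-2rr'\cos d_\Sigma(p,p'). \tag{6}$$

Hence the cone has finite width at $(r,p)$ if and only if $\cos d_\Sigma$ has finite rank near $p$. For the forward direction, restrict to $r'=r$.

*Proof of Theorem 3.2.* Let $T_k$ be the Chebyshev polynomial. In the coordinate $x$, Equation (6) becomes

$$d(x,y)^2=|x|^{2k}+|y|^{2k}-2\Pi_k(x,y),\qquad \Pi_k(x,y)=|x|^k|y|^k\,T_k\Big(\frac{\langle x,y\rangle}{|x||y|}\Big).$$

Since $T_k$ has degree $k$ and the parity of $k$, the kernel $\Pi_k$ is a polynomial, homogeneous of degree $k$ in each variable. By homogeneity in $y$, the differences $\Pi_k(\cdot,y)-\Pi_k(\cdot,y')$ over an open set span the same space as the slices themselves. That space contains no nonzero constant. Thus

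$$W(U)=\operatorname{rank}\Pi_k\le\binom{n+k-1}{k}. \tag{7}$$

For $k=2$, put $A=xx^\top$ and $B=yy^\top$. Then $\Pi_2(x,y)=2\operatorname{tr}AB-\operatorname{tr}A\operatorname{tr}B$. This bilinear form is positive definite on traceless symmetric matrices. The identity is orthogonal to them and has square $2n-n^2<0$. The form is therefore nondegenerate. The matrices $xx^\top$ with $x\in U$ span all symmetric matrices, so the rank is $n(n+1)/2$.

With $S=\sum_iw_ix_ix_i^\top$, the mean objective is, up to a constant,

$$|z|^4+2|z|^2\operatorname{tr}S-4z^\top Sz.$$

Its gradient vanishes exactly when $Sz=\lambda z$ with $2\lambda=|z|^2+\operatorname{tr}S$. The mean is nonzero, so $\lambda>\frac12\operatorname{tr}S$. Since $S$ is positive semidefinite, $\lambda$ is its largest eigenvalue and is simple. This proves (4). □

**Lemma B.1 (Larger integers need more channels).** *For $k\ge2$, small open sets in $\mathcal C_k^3$ have $\operatorname{rk}\ge4k-2$.*

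*Proof.* Expand $T_k=\sum_jc_jP_{k-2j}$ in Legendre polynomials. Clearly $c_0\ne0$. In the monic normalizations of $T_k$ and $P_k$, the coefficients of degree $k-2$ are $-k/4$ and $-k(k-1)/(4k-2)$. They differ, so $c_1\ne0$. By the addition theorem, $P_j(\langle x,y\rangle)$ on $\mathbb S^2$ is a nonzero multiple of the projection kernel onto the $2j+1$ spherical harmonics of degree $j$. Hence $\operatorname{rank}\Pi_k\ge(2k+1)+(2k-3)$. □

## C Surfaces with a distance kernel of finite rank

Write $\{f,t\}=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative.

**Proposition C.1.** *Let $\Sigma$ be a small strongly convex ball in a smooth surface, with Gauss curvature $K$.*

*(a) If $d^2$ has finite rank on $\Sigma$, then $K\equiv0$.*

*(b) If $\cos d$ has finite rank on $\Sigma$, then $K\equiv1/k^2$ for a positive integer $k$.*

*Proof.* Let $N$ be the rank. Put $h(t)=t$ in case (a) and $h(t)=\tan t$ in case (b). Orient $\Sigma$.

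**Step 1: a rational function for each geodesic.** Let $v$ be a unit vector, $\gamma_v$ its geodesic, and $\nu$ the unit normal along it. Put $K(v,t)=K(\gamma_v(t))$. Let $u$ and $b$ solve $j''+K(v,t)j=0$, with initial data $(1,0)$ and $(0,1)$. Near $t=0$, the ratio $\varphi=b/u$ is invertible and satisfies $\{\varphi,t\}=2K(v,t)$. Denote its inverse by $t=T(v,z)$.

The solution that vanishes at $s$ with derivative one is

$$B(s,t)=u(s)u(t)\big(\varphi(t)-\varphi(s)\big).$$

At $(\gamma_v(s),\gamma_v(t))$ with $s<t$, the first derivatives of $d$ in the normal directions vanish, and the mixed second derivative is $-1/B$. The mixed normal derivatives of $d^2$ and $\cos d$ are therefore $-2(t-s)/B$ and $\sin(t-s)/B$. These formulas extend to all small $s,t$ by symmetry and continuity.

Differentiating each variable does not increase the rank of a kernel. Also $\sin(t-s)=\cos s\cos t\,(\tan t-\tan s)$. In both cases, then, the function $Q_v(z)=h(T(v,z))$ has a divided-difference kernel of rank at most $N$. For distinct small $z_0,\dots,z_N$, there is a nontrivial relation

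$$\sum_{j=0}^Nc_j\frac{Q_v(z)-Q_v(z_j)}{z-z_j}=0.$$

Solving for $Q_v(z)$ shows that, near $0$, it is a nonconstant rational function of degree at most $N$. We now regard it as a map of the Riemann sphere.

**Step 2: smooth dependence on the geodesic.** The Taylor coefficients in $Q_v(z)=\sum_{j\ge1}a_j(v)z^j$ are smooth in $v$. Kronecker's theorem (Gantmacher, 1959, Ch. XV, §10) states that the degree $D$ of such a rational function is the rank of the Hankel matrix $(a_{i+j+1})_{i,j\ge0}$, and that the leading $D\times D$ block is invertible. The denominator is found by solving a linear system with that block.

The degree is thus lower semicontinuous and bounded. It is locally constant on a dense open subset of the unit tangent bundle, and there the coefficients of $Q_v$ are smooth. On that subset the number of distinct critical points is also lower semicontinuous and bounded. Let $\Omega$ be the dense open set where both numbers are locally constant. On $\Omega$, each critical point has locally constant multiplicity. It depends smoothly on $v$, being a simple root of a suitable derivative.

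**Step 3: differential identities.** The unit tangent bundle carries the geodesic field $X$, the horizontal normal field $H$, and the vertical field $V$, with $[V,H]=-X$. The variations of $\gamma_v$ along $H$ and $V$ are $u\nu$ and $b\nu$. Since $K$ is a function on the surface,

$$VK(v,t)=\varphi\,HK(v,t),\qquad XK(v,t)=\partial_tK(v,t). \tag{8}$$

Put

$$\kappa(v,z)=K(v,T(v,z))=-\frac{\{T,z\}}{2T_z^2},\qquad L_Y=T_z\,Y\kappa-\kappa_z\,YT\quad(Y=X,H,V),$$

where $Y$ differentiates in $v$ at fixed $z$. By the chain rule, $L_Y$ equals $T_z$ times the derivative $YK(v,t)$ taken at fixed $t$. So (8) becomes

$$L_V=zL_H,\qquad L_X=\kappa_z. \tag{9}$$

For $v\in\Omega$, the functions $T_z$ and $YT$ are rational in $z$. In case (b), they are the corresponding derivatives of $Q_v$ divided by $1+Q_v^2$. Hence $\kappa$ and $L_Y$ are rational too, and (9) holds for complex $z$.

**Step 4: excluding critical values.** Let $\mathcal E=\{\infty\}$ in case (a) and $\mathcal E=\{i,-i\}$ in case (b). Near any point of the Riemann sphere outside $\mathcal E$, the function $h$ has a holomorphic local inverse.

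Suppose that, for some $v\in\Omega$, the map $Q_v$ has a critical point $z_*(v)$ of local degree $e\ge2$ whose value is outside $\mathcal E$. The same holds for nearby $v$. Assume first that $z_*$ is finite, and put $\zeta=z-z_*(v)$. A local branch of $T=h^{-1}\circ Q_v$ satisfies

$$T=t_*(v)+\zeta^e\beta,\qquad\kappa=\zeta^{-2e}\alpha.$$

Here $t_*$ is a smooth complex function, and $\alpha,\beta$ are nonvanishing, holomorphic in $z$, and smooth in $v$. The formula for $\kappa$ follows from $\{T,z\}\sim(1-e^2)/(2\zeta^2)$. Differentiation gives

$$\frac{Y\kappa}{\kappa_z}=-Yz_*+\mathcal O(\zeta),\qquad YT=Yt_*-T_z\,Yz_*+\mathcal O(\zeta^e).$$

The terms containing $Yz_*$ cancel in $L_Y$. Since $T_z=\mathcal O(\zeta^{e-1})$,

$$L_Y/\kappa_z=-Yt_*+\mathcal O(\zeta^e).$$

Substituting into (9) yields

$$Vt_*-z\,Ht_*=\mathcal O(\zeta^2),\qquad Xt_*=-1.$$

An affine function of $z$ with a double zero vanishes identically. Thus $Vt_*=Ht_*=0$ on an open set of vectors $v$. But then $Xt_*=-[V,H]t_*=0$, a contradiction.

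If $z_*=\infty$, use the coordinate $\tilde z=1/z$. The formula for $\kappa$ is unchanged, the first identity in (9) becomes $\tilde zL_V=L_H$, and the same argument applies. Therefore all critical values of $Q_v$ lie in $\mathcal E$.

**Step 5: conclusion.** A rational map of degree $D$ has total ramification $2D-2$, and each critical value contributes at most $D-1$.

In case (a), this forces $D=1$. So $\varphi$ is a Möbius function of $t$, and $K(v,t)=0$.

In case (b), each of $\pm i$ has a single preimage. Hence $(1+iQ_v)/(1-iQ_v)$ is the $D$th power of a Möbius map. It equals $e^{2it}$, so $\varphi$ is a Möbius function of $e^{2it/D}$, and $K(v,t)=1/D^2$.

The base points of $\Omega$ are dense and $D\le N$. Continuity of $K$ finishes the proof. □

*Proof of Theorem 4.1.* Necessity follows from Theorem 3.1, Equation (6), and Proposition C.1. For sufficiency, a flat ball has rank equal to its dimension. A cone as in (b) is locally $\mathcal C_k^3$, which is flat for $k=1$ and is covered by Theorem 3.2 for $k\ge2$. □

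*Proof of Corollary 4.2.* (a) A totally geodesic submanifold locally inherits the ambient distance. Apply monotonicity of $\operatorname{rk}$ and Theorem 4.1(a).

(b) Suppose the width is finite. The surface over a great circle is totally geodesic and has curvature $-f''/f$, so $f''=0$. If $f'=0$, a great two-sphere at fixed $r$ contradicts (a). Otherwise the metric is locally $\mathcal C_k^n$ with $k=|f'|$. It contains $\mathcal C_k^3$ as a totally geodesic submanifold, so $k$ is an integer by Theorem 4.1(b). The converse is Theorem 3.2, together with the flat case $k=1$.

(c) The squared distance is $\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$ (Bhatia et al., 2019). Diagonalize the base point and vary only one $2\times2$ block. This reduces the claim to size two, where

$$\big(\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}\big)^2=\operatorname{tr}AB+2\sqrt{\det A\det B}.$$

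Write $A=\frac{r^2}{2}\begin{pmatrix}1+a_1&a_2\\a_2&1-a_1\end{pmatrix}$, and associate to it the unit vector $(a_1,a_2,\sqrt{1-|a|^2})$. If $\theta$ is the angle between the vectors of $A$ and $B$, the right side equals $r^2r'^2\cos^2(\theta/2)$. By (6), the metric is locally $\mathcal C_{1/2}^3$, and (b) applies. □

## D The three-channel threshold

We use Hiepko's theorem (1979) in the following form. Suppose a distribution $\Delta$ is totally geodesic, and $\Delta^\perp$ is integrable with umbilical leaves whose mean curvature vector is parallel in their normal bundle. Then the manifold is locally a warped product $B\times_f\Sigma$, with $B$ tangent to $\Delta$ and $\Sigma$ tangent to $\Delta^\perp$.

*Proof of Theorem 3.3.* A flat local mean domain is isometric to a convex Euclidean domain (Anonymous, 2026, Lemma B.4), so its width is $n$. The final assertion of the theorem follows from Theorem 3.2 and additivity of $\operatorname{rk}$.

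**The lower bound.** Suppose $W(U)<\infty$ and $R_p\ne0$. Let $S$ be the span of the vectors $\mathrm{II}(v,v)$ at $p$. By polarization it contains all values of $\mathrm{II}$. The Gauss equation

$$R(v,w,w,v)=[\mathrm{II}(v,v),\mathrm{II}(w,w)]-[\mathrm{II}(v,w),\mathrm{II}(v,w)]$$

shows that the form does not vanish identically on $S$.

If $\dim S\le2$, the nonzero null vectors of $S$ lie on at most two null lines. By Lemma A.1, the polynomial map $v\mapsto\mathrm{II}(v,v)$ takes values in their union, and hence in one of them. Then $S$ is null, a contradiction. So $\dim S\ge3$ and $W(U)\ge n+3$.

**The second fundamental form in the equality case.** Let $W(U)=n+3$, and work on the open set $O=\{R\ne0\}$. There $S$ is the whole normal space. Its form is nondegenerate and indefinite, so in suitable coordinates its null cone is $q_1q_3=q_2^2$. The coordinates of $\mathrm{II}(v,v)$ are three linearly independent quadratic forms satisfying this equation.

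If $q_2$ were irreducible, $q_1$ would be proportional to it. So $q_2=ab$ for real linear forms $a,b$. Unique factorization and linear independence show that $a,b$ are independent, and that $q_1,q_3$ are multiples of $a^2,b^2$ in some order. Consequently $\Delta=\ker\mathrm{II}$ is a smooth distribution of dimension $n-2$, and

$$\mathrm{II}:\operatorname{Sym}^2(\Delta^\perp)\to S\quad\text{is an isomorphism}. \tag{10}$$

By the Gauss equation, the curvature tensor vanishes whenever one argument lies in $\Delta$.

**Splitting.** For a section $\xi$ of $\Delta$, the Codazzi equation gives

$$\mathrm{II}(Y,\nabla_X\xi)=\mathrm{II}(X,\nabla_Y\xi)\qquad\text{for all }X,Y.$$

Taking $Y\in\Delta$ shows that $\Delta$ is totally geodesic.

Now let $X,Y$ be a basis of $\Delta^\perp$, and let $CX$ be the $\Delta^\perp$-component of $\nabla_X\xi$. By (10), $Y\cdot CX=X\cdot CY$ in $\operatorname{Sym}^2(\Delta^\perp)$. This forces $C$ to be a multiple of the identity. Hence there is a section $\eta$ of $\Delta$ with $(\nabla_XY)^\Delta=\langle X,Y\rangle\eta$ for all sections $X,Y$ of $\Delta^\perp$. So $\Delta^\perp$ is integrable with umbilical leaves. The Codazzi equation of these leaves in $U$ reads

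$$0=(R(X,Y)Z)^\Delta=\langle Y,Z\rangle(\nabla_X\eta)^\Delta-\langle X,Z\rangle(\nabla_Y\eta)^\Delta.$$

Taking $Z=Y\perp X$ gives $(\nabla_X\eta)^\Delta=0$.

Hiepko's theorem now gives a local warped product $B\times_f\Sigma$, with $\Sigma$ a surface. Because $\Delta$ annihilates the curvature, $B$ is flat and $\operatorname{Hess}f=0$. If $f$ were constant, $\Sigma$ would be a curved totally geodesic surface, contrary to Corollary 4.2(a). So $f$ is a nonconstant affine function, and the metric is locally the product of $\mathbb R^{n-3}$ with a cone over a surface.

**Identifying the cone.** By Theorem 4.1(b), the cone is locally $\mathcal C_k^3$ for an integer $k$. Nonflatness gives $k\ge2$. Additivity and Lemma B.1 give $(n-3)+(4k-2)\le n+3$, so $k=2$.

It remains to show that $O=U$. The model has scalar curvature $-3/(2r^2)$, so $|\mathrm{scal}|^{-1/2}$ has a gradient of constant length on $O$. It stays bounded along any path of finite length in $O$, so the curvature cannot tend to zero along such a path. Since $U$ is convex and $O$ is nonempty, $O=U$. □

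## E Complete analytic manifolds

### E.1 Continuing the embedding

Let $\mathcal M$ be as in Theorem 4.3, and let $\widetilde{\mathcal M}$ be its universal cover.

**Lemma E.1.** *There is an analytic map $\Phi:\widetilde{\mathcal M}\to\mathbb R^N$ that satisfies (3) and (5) for all pairs of points. Every exponential map of $\widetilde{\mathcal M}$ is a diffeomorphism.*

*Proof.* Call an analytic germ *admissible* if it satisfies (3) near its base point and its image lies in no affine hyperplane. Theorem 3.1 supplies one, because $d^2$ is analytic near the diagonal. Analytic continuation preserves both properties.

For an admissible germ, choose nearby points $y_0,\dots,y_N$ with affinely independent images. By (3),

$$[\Phi x,\Phi y_j-\Phi y_0]=\tfrac12\big(d(x,y_0)^2-d(x,y_j)^2\big)+\text{const}.$$

These equations determine $\Phi x$. They extend the germ to any small convex ball containing its base point. Every path is covered by finitely many such balls, so the germ continues along every path. The monodromy theorem gives a global map.

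The identity

$$[\Phi(\operatorname{Exp}_xv)-\Phi x,\ D\Phi_xw]=\langle v,w\rangle \tag{11}$$

holds for small $v$ by (5), and for all $v$ by analyticity. So $\operatorname{Exp}_x$ has a smooth left inverse. It is onto by completeness, and is therefore a diffeomorphism. It follows that $d^2$ is analytic on all pairs, and (3) holds globally. □

In particular, there are no conjugate points, and every geodesic of $\widetilde{\mathcal M}$ is minimizing.

### E.2 Algebraic Jacobi curves

*Proof of Theorem 4.3.* Only the decay remains. Fix a unit-speed geodesic $\gamma$ in $\widetilde{\mathcal M}$ and a parallel orthonormal frame along it. Let $B(s,t)$ be the $n\times n$ Jacobi matrix in $t$ with $B(s,s)=0$ and $\partial_tB(s,s)=I$.

The matrix $Y(t)=B(0,t)$ is invertible for $t>0$, and $Y^\top Y'$ is symmetric. Reduction of order gives, for $s,t>0$,

$$B(s,t)=Y(t)\big(\varphi(t)-\varphi(s)\big)Y(s)^\top,\qquad\varphi(t)=\int_1^t(Y^\top Y)^{-1}. \tag{12}$$

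Let $E(t)$ be the matrix of $D\Phi$ on the frame. Differentiating (11) in $v$ gives $E(s)^\top JE(t)B(s,t)=(t-s)I$. With $a=EY$, this becomes

$$a(s)^\top Ja(t)\,\big(\varphi(t)-\varphi(s)\big)=(t-s)I. \tag{13}$$

**Algebraicity.** Let $\Gamma$ be the complex Zariski closure of the curve $t\mapsto(t,\varphi(t),a(t))$. It is irreducible, because analytic functions on an interval form an integral domain. Equation (13) is polynomial in two points of the curve, so it holds on $\Gamma\times\Gamma$. Differentiate it in the second point, on the diagonal. This gives an identity of one-forms on the smooth part of $\Gamma$:

$$(a^\top Ja)\,d\varphi=I\,dt.$$

On the curve, $a^\top Ja=Y^\top Y$ is invertible, so it is invertible over the function field of $\Gamma$. Each $d\varphi_{ij}$ is therefore a multiple of $dt$. In characteristic zero, this means that $\varphi_{ij}$ is algebraic over $\mathbb C(t)$.

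**Factorization at infinity.** Put

$$F(s,t)=\det\big(\varphi(t)-\varphi(s)\big),\qquad F^*(s,t)=\det\big(a(s)^\top Ja(t)\big).$$

Then $FF^*=(t-s)^n$. The function $F$ is a finite sum of products of an algebraic function of $s$ and an algebraic function of $t$.

The same is true of $F^*$. It has finite rank, so

$$F^*(s,t)=\sum_{i,j}c_{ij}F^*(s,t_i)F^*(s_j,t)$$

for suitable constants and points. Each slice on the right is algebraic, since $F^*=(t-s)^n/F$.

By Puiseux's theorem, there is an integer $e\ge1$ such that, for large real $s$ and $t$, these finitely many algebraic functions are convergent Laurent series in $\sigma=s^{-1/e}$ or $\tau=t^{-1/e}$. Thus $F$ and $F^*$ belong to $\mathbb C\{\sigma,\tau\}[(\sigma\tau)^{-1}]$, and their product is $(\sigma\tau)^{-en}(\sigma^e-\tau^e)^n$. Unique factorization of convergent power series gives

$$\frac{F(s,t)}{(t-s)^n}=\sigma^{\ell}\tau^{\ell'}\psi(\sigma,\tau)\prod_{\omega^e=1}(\sigma-\omega\tau)^{m_\omega}, \tag{14}$$

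with integer exponents and $\psi(0,0)\ne0$. On the diagonal, the left side equals $\det\varphi'(t)$, which is finite and nonzero. Hence $m_1=0$.

**Decay.** Apply $st\,\partial_s\partial_t=e^{-2}\sigma\tau\,\partial_\sigma\partial_\tau$ to the logarithm of (14), and set $s=t$. The monomial contributes zero, and $\psi$ contributes $\mathcal O(\tau^2)$. Each factor with $\omega\ne1$ contributes the constant $m_\omega\omega/(e^2(1-\omega)^2)$. The result is bounded as $t\to\infty$.

By (12), this mixed derivative is unchanged if $F$ is replaced by $\det B$. The Jacobi equation gives

$$\log\frac{\det B(s,t)}{(t-s)^n}=-\tfrac16\operatorname{Ric}(\dot\gamma(s),\dot\gamma(s))(t-s)^2+\mathcal O(|t-s|^3).$$

Its mixed derivative on the diagonal is $\frac13\operatorname{Ric}(\dot\gamma,\dot\gamma)$. Therefore $t^2\operatorname{Ric}(\dot\gamma(t),\dot\gamma(t))$ is bounded. □

### E.3 Flatness

*Proof of Theorem 4.4.* Homogeneous Riemannian manifolds are complete and analytic. In either case, assume finite width at some point, so that Theorem 4.3 and Lemma E.1 apply. We show that the manifold is flat.

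(b) If the volume is finite, almost every unit vector is recurrent under the geodesic flow. The decay then forces $\operatorname{Ric}\equiv0$. It does the same for an Einstein metric. So we may assume $\operatorname{Ric}\ge0$.

The splitting theorem of Cheeger & Gromoll (1971) states that a complete manifold with $\operatorname{Ric}\ge0$ splits isometrically along any line. Every geodesic of $\widetilde{\mathcal M}$ is a line. Hence every tangent vector extends to a parallel field, and $R\equiv0$.

(a) By de Rham's theorem, $\widetilde{\mathcal M}=\mathbb R^j\times\mathcal M'$, where $\mathcal M'$ is homogeneous and has no nonzero parallel vector field. By Lemma E.1, it is contractible and has finite $\operatorname{rk}$. We show that it is a point.

*Killing fields of constant length vanish.* The orbits of such a field $\xi$ are geodesics, because $\nabla_\xi\xi=-\frac12\nabla|\xi|^2$. Bochner's formula gives $|\nabla\xi|^2=\operatorname{Ric}(\xi,\xi)$. The right side is constant along each orbit and tends to zero by Theorem 4.3. So $\xi$ is parallel, and hence zero.

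*A representation of linear growth.* Let $\mathcal F$ be the span of the constants and the functions $d(\cdot,y)^2-d(\cdot,y')^2$ on $\mathcal M'$. This space is finite-dimensional, invariant under isometries, and separates points. The Lie algebra $\mathfrak g$ of Killing fields therefore acts faithfully on it.

By the triangle inequality, each $f\in\mathcal F$ grows at most linearly in the distance from a base point. Orbits of a Killing field have constant speed, so

$$f(e^{t\xi}x)=\mathcal O(|t|)\qquad(t\to\pm\infty) \tag{15}$$

for all $f\in\mathcal F$, $\xi\in\mathfrak g$, and $x\in\mathcal M'$. In particular, every $\xi$ acts on $\mathcal F$ with purely imaginary eigenvalues.

*The radical vanishes.* Let $\mathfrak r$ be the solvable radical of $\mathfrak g$. Elements of $[\mathfrak g,\mathfrak r]$ act nilpotently in every finite-dimensional representation (Bourbaki, 1989, Ch. I, §5.3). For such an element $\xi$, the function in (15) is a polynomial in $t$, and hence is affine.

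Take $x$ as the base point in (2). Then $G(e^{s\xi}x,e^{t\xi}x)$ is affine in each of $s$ and $t$, and vanishes when either is zero. It therefore equals $c\,st$ for a constant $c$, and

$$d(e^{s\xi}x,e^{t\xi}x)^2=c\,(s-t)^2.$$

All orbits of $\xi$ are thus geodesics. So $|\xi|$ is constant, and $\xi=0$.

It follows that $\mathfrak r$ is central. A central Killing field has constant length by homogeneity, so $\mathfrak r=0$.

*Compactness.* Now $\mathfrak g$ is semisimple. If it were noncompact, it would contain a copy of $\mathfrak{sl}_2(\mathbb R)$. The diagonal element of that copy has a nonzero real eigenvalue in every faithful representation, contrary to (15). So $\mathfrak g$ is compact semisimple, and the identity component of the isometry group is compact by Weyl's theorem. Hence $\mathcal M'$ is a closed contractible manifold, that is, a point. □
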